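# Sharp worst-case bounds on minimum disequilibrium in nonconvex markets with Lipschitz inverse demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A market with nonconvex producers may have no equilibrium. For such cases, Harwood, Trespalacios, Papageorgiou and Furman proposed minimizing *disequilibrium*, the total opportunity cost of the players. This work determines, up to absolute constants, how large that minimum can be when an inverse demand function ties prices to total output and the number of prices is unrestricted. Suppose there are $m\ge2$ price-taking producers with compact feasible sets and continuous costs and outputs. Suppose also that each producer's set of outputs has diameter at most $D$ and affine dimension at most $r$, where $1\le r\le m$. If the inverse demand is $L$-Lipschitz in the Euclidean norm, the worst case is $\Theta(LD^2m\,r^{1/2})$. If this is required only of the prices faced by each single producer, the worst case is $\Theta(LD^2m^{5/4}r^{1/4})$. For on/off units the orders are therefore $m$ and $m^{5/4}$, whereas the Shapley–Folkman theorem gives $m^{3/2}$ for both. Demand is not assumed to be monotone or a gradient. The examples behind the lower bounds limit what any solution method can guarantee.

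## 1 Introduction

Start-up costs and other nonconvexities can prevent a market from having an equilibrium. Harwood et al. [10] respond by looking for a feasible point that minimizes the players' total opportunity cost, and they call the optimal value $\delta$ the minimum disequilibrium. Their constraint generation method approximates $\delta$ to any accuracy, assuming only compactness and continuity [10, Theorem 1]. Their motivating application is the unit commitment model of Fuller and Çelebi [8], in which consumption is nondispatchable and the price must lie on an inverse demand curve. These results do not say how close to an equilibrium the computed point will be. We determine the best possible guarantee for this model with many goods, such as electricity at many locations and times.

When prices are free variables, $\delta$ is a Lagrangian duality gap [10, Theorem 2]. Such gaps have been estimated since the work of Aubin and Ekeland [2]; see [9] for recent bounds on opportunity costs. This identity does not cover a demand constraint on prices. Under such a constraint, rounding the decision of one producer moves the prices, and the new prices can create opportunity costs for all the others.

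The standard approach is to find an equilibrium of the convexified market and round it with the Shapley–Folkman theorem, following Starr [17]. With $m$ players and $d$ prices, this bounds each opportunity cost by a multiple of $\sqrt{\min\{m,d\}}$. Liu, Oudjane and Wan [12, Propositions 2.4 and 2.8] prove estimates of this kind for a broader class of nonconvex aggregative games. To our knowledge, no better order was known for general Lipschitz demand. When there are as many prices as players, the resulting bound on $\delta$ has order $m^{3/2}$.

A second approach samples from a mixed equilibrium [3, 11]. Azrieli and Shmaya [3] consider games in which one player's action changes another's payoff by at most a constant. For two actions per player, they obtain a pure profile with regrets $O(\sqrt{m\log m})$, and they show that order $\sqrt m$ can be unavoidable. Both approaches thus lead to about $\sqrt m$ per player.

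We show that the true order in these markets is smaller, and that it depends on the dimension $r$ of a *single* player's outputs. A single-period generator has $r\le1$, and a generator at one node with a horizon of $24$ periods has $r\le24$, however large the network is. The order also depends on whether the Lipschitz condition is placed on the whole price vector (*jointly*) or on each player's prices (*playerwise*).

In summary, we contribute the following, with the Lipschitz constant and the output diameters normalized to one and $1\le r\le m$.

- For playerwise Lipschitz demand, we construct markets with $\delta=\Omega(m^{5/4}r^{1/4})$ and prove a matching upper bound.
- For jointly Lipschitz demand, we prove $\delta\le24m\sqrt r$ and give a matching example. The dimension of one player replaces the number of prices in the Shapley–Folkman estimate.
- The same orders hold for Cournot players who can produce nothing. For the largest individual opportunity cost, we determine the worst case up to logarithmic factors.

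Table 1 compares these bounds with earlier ones. Our upper bounds use Brouwer's theorem, and we make no claim about the effort needed to attain them.

**Table 1.** Bounds on $\delta$ for $m$ players, $d$ prices and output dimension at most $r\le m$

| Approach | Inverse demand | Upper bound | Lower bound ($d$ unrestricted) |
|---|---|---|---|
| **This work** | jointly Lipschitz | $24\,m\,r^{1/2}$ | $m\,r^{1/2}/14$ |
| **This work** | playerwise Lipschitz | $2\,m^{5/4}r^{1/4}$ | $2^{-15}m^{5/4}r^{1/4}$ |
| Shapley–Folkman rounding [12, 17] | either | $m\sqrt{\min\{m,d\}}$ | |
| Potential argument, as in [15] | either, and a gradient | $m/2$ | |

Section 2 defines the market and relates it to other models. Section 3 states the main theorem. Section 4 proves the upper bounds, with one fixed-point argument deferred to Appendix A. Section 5 gives the examples that prove the lower bounds.

## 2 Definition of the market and relationship to other models

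### 2.1 Definition of the market

Index the players by $i\in I=\{1,\dots,m\}$. Player $i$ has a nonempty compact feasible set $Y_i$ in a Euclidean space, a continuous cost $c_i:Y_i\to\mathbb R$, and a continuous output $q_i:Y_i\to\mathbb R^d$. Given prices $x\in\mathbb R^d$, its objective and optimal value are

$$g_i(x,y_i)=c_i(y_i)-\langle x,q_i(y_i)\rangle,\qquad g_i^*(x)=\min_{z\in Y_i}g_i(x,z).$$

Write $Y=\prod_iY_i$, and let $s(y)=\sum_iq_i(y_i)$ be the total output. A continuous inverse demand $P:\mathbb R^d\to\mathbb R^d$ imposes the side constraint $x=P(s(y))$. The opportunity cost of player $i$ is then

$$\epsilon_i(y)=g_i\big(P(s(y)),y_i\big)-g_i^*\big(P(s(y))\big).$$

**Definition 1.** The *minimum disequilibrium* of the market is $\delta=\min_{y\in Y}\sum_i\epsilon_i(y)$. We also write $\delta_\infty=\min_{y\in Y}\max_i\epsilon_i(y)$.

Both quantities are instances of Problem $(\mathcal{MD})$ of [10].

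Throughout, $\|\cdot\|$ is the Euclidean norm, and $D>0$ bounds the diameter of every $q_i(Y_i)$. Let $E_i$ be the span of the differences $q_i(z)-q_i(z')$, and let $\Pi_i$ be the orthogonal projector onto $E_i$. We call $r_i=\dim E_i$ the *rank* of player $i$. The player's preferences depend on the prices only through $\Pi_ix$.

We consider two assumptions on demand, each with a constant $L>0$. The first implies the second.

**Assumption 1 (jointly Lipschitz).** $\|P(s)-P(s')\|\le L\|s-s'\|$ for all $s,s'$.

**Assumption 2 (playerwise Lipschitz).** $\|\Pi_i(P(s)-P(s'))\|\le L\|s-s'\|$ for all $s,s'$ and all $i\in I$.

Replacing $q_i$, $c_i$ and $P(s)$ by $q_i/D$, $c_i/(LD^2)$ and $P(Ds)/(LD)$ divides all opportunity costs by $LD^2$. We therefore take $L=D=1$ in the proofs.

A change of prices from $x$ to $x'$ changes $g_i(\cdot,y_i)-g_i(\cdot,z)$ by $\langle x'-x,q_i(z)-q_i(y_i)\rangle$. Consequently, if $y_i$ is $\eta$-optimal at some price vector $x$, then

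$$\epsilon_i(y)\le\eta+D\,\|\Pi_i(P(s(y))-x)\|.\tag{1}$$

### 2.2 Relationship to other models

#### 2.2.1 The convexified market

Kakutani's theorem gives prices $x=P(\bar s)$, where $\bar s$ is a sum of convex combinations of outputs that are optimal at $x$. Starr's form of the Shapley–Folkman theorem [17] then gives decisions $y_i$, optimal at $x$, with $\|s(y)-\bar s\|\le D\sqrt{\min\{m,d\}}$. Under Assumption 2, Inequality (1) yields the classical estimate

$$\delta\le m\,\delta_\infty\le LD^2m\sqrt{\min\{m,d\}}.\tag{2}$$

#### 2.2.2 Demand with a potential

Suppose that Assumption 2 holds and $P=\nabla U$. For $w\in E_i$ with $\|w\|\le D$, we have $U(s+w)\ge U(s)+\langle P(s),w\rangle-LD^2/2$. Any maximizer of $U(s(y))-\sum_ic_i(y_i)$ therefore has $\epsilon_i\le LD^2/2$ for every $i$.

This covers a single price, and hence the example in [10, Section 6.2]. With several goods it requires symmetric cross-effects. We do not assume symmetry, in line with general models of spatial price equilibrium [7].

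#### 2.2.3 Cournot players

A Cournot player evaluates a deviation $z$ at the prices $P(s')$, where $s'=s(y)-q_i(y_i)+q_i(z)$. Suppose that $0\in q_i(Y_i)$. Then $q_i(z)\in E_i$ and $\|q_i(z)\|\le D$, so Assumption 2 gives

$$|\langle P(s')-P(s(y)),q_i(z)\rangle|\le LD^2.$$

The Cournot and price-taking opportunity costs of a player thus differ by at most $LD^2$.

## 3 Characterization of the worst case

For $j\in\{1,2\}$, let $\Delta_j(m,r)$ be the supremum of $\delta/(LD^2)$ over markets that have $m$ players of rank at most $r$ and satisfy Assumption $j$. The number of prices is arbitrary. Our main result gives the order of both quantities.

**Theorem 1.** *For all integers $m\ge2$ and $1\le r\le m$,*

$$\tfrac1{14}\,m\,r^{1/2}\le\Delta_1(m,r)\le24\,m\,r^{1/2},$$

$$2^{-15}\,m^{5/4}r^{1/4}\le\Delta_2(m,r)\le2\,m^{5/4}r^{1/4}.$$

The upper bounds follow from Theorems 2 and 3, and the lower bounds are proved in Section 5. The restriction $r\le m$ loses nothing. At $r=m$, both lower bounds reach the order $m^{3/2}$ of (2), which holds for all ranks.

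These markets satisfy the compactness and continuity hypotheses of [10, Theorem 1]. The $\varepsilon$-optimal point produced there has disequilibrium at most $LD^2\Delta_j(m,r)+\varepsilon$. The lower bounds apply to every feasible point of the examples, so no other method can offer a guarantee of smaller order.

Now consider Cournot players with $0\in q_i(Y_i)$. By Section 2.2.3, the upper bounds hold with the constants $25$ and $3$. The lower bounds hold unchanged, as explained in Section 5.

## 4 Upper bounds on minimum disequilibrium

The derivation of (2) finds a fixed point first and rounds afterwards. Both arguments in this section build the rounding into the fixed-point map. This requires a rounding procedure that depends continuously on prices.

### 4.1 Continuous approximate best responses

Fix $\eta>0$ and a compact set $X\subset\mathbb R^d$. By uniform continuity, there is a finite set $Y_i'\subset Y_i$ containing an $(\eta/2)$-optimal decision for every $x\in X$. Let $\Sigma$ be the product of the probability simplices on the sets $Y_i'$. Define

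$$\bar p_i(x)(z)\ \propto\ \max\{0,\ \eta+g_i^*(x)-g_i(x,z)\},\qquad z\in Y_i'.\tag{3}$$

The map $\bar p:X\to\Sigma$ is continuous, and $\bar p_i(x)$ is supported on decisions that are $\eta$-optimal at $x$.

### 4.2 Playerwise Lipschitz demand

Given $p\in\Sigma$ and $\beta>0$, draw the decisions $y_1,\dots,y_m$ in order. If the outputs drawn so far sum to $s$, draw $y_j$ from

$$\rho_j^s(z)\ \propto\ p_j(z)\exp\big(-\beta\langle s,q_j(z)\rangle\big).$$

Denote the resulting law by $\mathbb P_p$. It is continuous in $p$, and each $y_j$ lies in the support of $p_j$.

This procedure is a variant of the self-balancing walk of Alweiss, Liu and Sawhney [1]. To control nonlinear functions of the total output, we analyze it with Marton's coupling method [14].

**Lemma 1.** *Let $D=1$, and let $A$ be an event with $\mathbb P_p(A)>0$. There is a coupling of $y\sim\mathbb P_p(\cdot\mid A)$ and $y'\sim\mathbb P_p$ such that*

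$$\mathbb E\|s(y)-s(y')\|^2\le\frac2\beta\log\frac1{\mathbb P_p(A)}+\frac{m\beta}{16}.$$

*Proof.* Suppose the first $j-1$ decisions of both profiles have been drawn. Let their output sums be $s$ and $s'$, and put $w=s-s'$, $\rho=\rho_j^s$ and $\rho'=\rho_j^{s'}$. Let $\nu$ be the law of $y_j$ given $A$ and $y_1,\dots,y_{j-1}$.

Draw $(y_j,y_j')$ from a maximal coupling of $\nu$ and $\rho'$. The two decisions then differ with probability $\tau$, the total variation distance between these laws.

On the support of $p_j$, the function $\log(\rho/\rho')$ equals $-\beta\langle w,q_j(\cdot)\rangle$ plus a constant. Writing $\mathrm{KL}$ for relative entropy, we obtain

$$\beta\langle w,\mathbb E_\nu q_j-\mathbb E_{\rho'}q_j\rangle=\mathrm{KL}(\nu\|\rho)-\mathrm{KL}(\nu\|\rho')-\mathrm{KL}(\rho'\|\rho)\le\mathrm{KL}(\nu\|\rho)-2\tau^2,$$

where the last step uses Pinsker's inequality. Also, $\mathbb E\|q_j(y_j)-q_j(y_j')\|^2\le\tau$. The conditional expected increase of $\|w\|^2$ in this step is therefore at most

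$$\frac2\beta\mathrm{KL}(\nu\|\rho)-\frac4\beta\tau^2+\tau\le\frac2\beta\mathrm{KL}(\nu\|\rho)+\frac\beta{16}.$$

Now sum over $j$. By the chain rule, the expected relative entropies add up to $\mathrm{KL}(\mathbb P_p(\cdot\mid A)\,\|\,\mathbb P_p)=\log(1/\mathbb P_p(A))$. ∎

Balancing the two terms in Lemma 1 produces the exponent $1/4$.

**Theorem 2.** *Suppose that Assumption 2 holds and every rank is at most $r$, where $r\ge1$. Then*

$$\delta\le2LD^2m\,(mr)^{1/4},\qquad\delta_\infty\le2LD^2\big(m(r+\log m)\big)^{1/4}.$$

*Proof.* Let $X$ be the convex hull of $P(s(Y))$. Fix $\eta>0$ and $\ell>0$, take $\bar p$ from (3), and set $\beta=8\sqrt{\ell/m}$.

The map sending $x$ to the expectation of $P(s(y))$ under $\mathbb P_{\bar p(x)}$ is a continuous self-map of $X$. By Brouwer's theorem it has a fixed point $x$. Under $\mathbb P=\mathbb P_{\bar p(x)}$, the vector $e=P(s(y))-x$ has mean zero, and every $y_i$ is $\eta$-optimal at $x$.

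Let $\Theta$ be a finite set of unit vectors, each lying in some $E_i$, with $\log|\Theta|\le2\ell$. Partition the sample space into events $A_\theta$ on which $\theta$ maximizes $\langle\theta,e\rangle$ over $\Theta$. Each $\langle\theta,e\rangle$ has mean zero and is a $1$-Lipschitz function of $s(y)$. For events of positive probability, Lemma 1 therefore gives

$$\mathbb E[\langle\theta,e\rangle\mid A_\theta]\le\Big(\frac2\beta\log\frac1{\mathbb P(A_\theta)}+\frac{m\beta}{16}\Big)^{1/2}.$$

The entropy of the partition is at most $\log|\Theta|$. Averaging and using Jensen's inequality, we get

$$\mathbb E\max_{\theta\in\Theta}\langle\theta,e\rangle\le\Big(\frac{4\ell}\beta+\frac{m\beta}{16}\Big)^{1/2}=(m\ell)^{1/4}.$$

If $E_i\ne\{0\}$, its unit sphere has a $\frac12$-net $\Theta_i$ of at most $5^r$ points, and $\|\Pi_ie\|\le2\max_{\theta\in\Theta_i}\langle\theta,e\rangle$. Taking $\ell=r$ and $\Theta=\Theta_i$ gives $\mathbb E\|\Pi_ie\|\le2(mr)^{1/4}$ for every $i$. Taking $\ell=r+\log m$ and $\Theta=\bigcup_i\Theta_i$ gives $\mathbb E\max_i\|\Pi_ie\|\le2(m\ell)^{1/4}$. Both claims follow from (1) as $\eta\to0$. ∎

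### 4.3 Jointly Lipschitz demand

Under Assumption 1, the price error behind (2) can have length of order $\sqrt d$. If it were spread evenly over all directions, it would cost player $i$ only about $\sqrt{r_i}$. A nonlinear $P$, however, may concentrate the error in a few directions that matter to many players.

We therefore solve the price equations in stages and leave the most important directions for last. When $k$ equations remain, the candidate solutions form a set of dimension at most $k$. On this set, the decisions can be rounded continuously until the remaining rounding error has order $\sqrt k$. The following result describes the outcome. Its proof is in Appendix A.

**Proposition 1.** *Suppose that Assumption 1 holds with $L=D=1$. Let $\{0\}=F_0\subseteq F_1\subseteq\dots\subseteq F_T=\mathbb R^d$ be subspaces with $k_t=\dim F_t$. For $t=1,\dots,T$, let $\phi_t:\mathbb R^d\to F_{t-1}$ be continuous. Then there are prices $x$, decisions $y_i$ optimal at $x$, and vectors $v_1,\dots,v_T$ such that*

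$$P(s(y))-x=\sum_{t=1}^T\big(v_t-\phi_t(v_t)\big),\qquad\|v_t\|^2\le\min\{2k_t+10,\ m+1\}.$$

Choosing the $\phi_t$ to be orthogonal projectors controls the error in any prescribed ellipsoidal norm. The trace bound below is a fixed-point analogue of Banaszczyk's bound for signed sums of vectors [4].

**Theorem 3.** *Suppose that Assumption 1 holds. For every symmetric positive semidefinite matrix $Q$, there are prices $x$ and decisions $y_i$ optimal at $x$ such that $e=P(s(y))-x$ satisfies*

$$e^{\mathsf T}Qe\le(24LD)^2\operatorname{tr}Q.$$

*Consequently, $\delta\le24LD^2\sum_i\sqrt{r_i}$.*

*Proof.* Take orthonormal eigenvectors of $Q$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For $t\ge1$, let $F_t$ be spanned by the first $k_t=\min\{d,2^{t-1}\}$ of them, stopping when $k_T=d$. Apply Proposition 1 with $\phi_t$ the orthogonal projector onto $F_{t-1}$.

The component of $e$ in $F_t\cap F_{t-1}^\perp$ is the projection of $v_1+\dots+v_t$ onto that space. Its norm is at most

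$$\sum_{l=1}^t\sqrt{2^l+10}\le\sqrt{12}\sum_{l=1}^t2^{(l-1)/2}\le12\cdot2^{(t-1)/2}.$$

Hence

$$e^{\mathsf T}Qe\le144\sum_{t=1}^T2^{t-1}\lambda_{k_{t-1}+1}.$$

The terms with $t\le2$ total at most $3\lambda_1$. For $t\ge3$, the $t$-th term is at most four times the sum of the $\lambda_l$ with $2^{t-3}<l\le2^{t-2}$. The whole sum is thus at most $4\operatorname{tr}Q$, which proves the first claim.

For the second claim, take $Q=\sum_{i:r_i>0}r_i^{-1/2}\Pi_i$, so that $\operatorname{tr}Q=\sum_i\sqrt{r_i}$. By (1) and the Cauchy–Schwarz inequality,

$$\delta\le\sum_i\|\Pi_ie\|\le\Big(\sum_i\sqrt{r_i}\Big)^{1/2}(e^{\mathsf T}Qe)^{1/2}\le24\sum_i\sqrt{r_i}.\qquad∎$$

Nonlinear maps $\phi_t$ let us bound every player's opportunity cost at once. We use the theorem of Pajor and Tomczak-Jaegermann [16] in its dual form. Let $|\cdot|$ be any norm on $\mathbb R^d$, let $\xi$ be a standard Gaussian vector, and let $k\ge1$. The theorem gives a subspace $H_k$ of dimension at most $k$ such that

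$$\min_{h\in H_k}|v-h|\le C_0\,k^{-1/2}\,\|v\|\;\mathbb E|\xi|\qquad\text{for all }v\in\mathbb R^d,\tag{4}$$

where $C_0$ is an absolute constant.

**Theorem 4.** *Suppose that Assumption 1 holds, $m\ge2$, and every rank is at most $r$, where $r\ge1$. Then, for an absolute constant $C$,*

$$\delta_\infty\le CLD^2\,(\log m)\sqrt{r+\log m}.$$

*Proof.* Use the strictly convex norm $|v|=\max_i\|\Pi_iv\|+\|v\|/\sqrt d$. Gaussian concentration gives $\mathbb E|\xi|\le\ell$, where $\ell=\sqrt r+\sqrt{2\log m}+1$.

Let $T=\lceil\log_2m\rceil+2$. For $1\le t<T$, set $F_t=H_1+H_2+H_4+\dots+H_{2^{t-1}}$, and set $F_T=\mathbb R^d$. Let $\phi_t$ be the nearest-point map onto $F_{t-1}$ in the norm $|\cdot|$. Strict convexity makes this map single-valued and continuous.

We have $k_t<2^t$ for $t<T$, and $m+1\le2^T$. Proposition 1 therefore gives $\|v_t\|^2\le7\cdot2^t$ for all $t$. For $t\ge2$, Inequality (4) with $k=2^{t-2}$ gives $|v_t-\phi_t(v_t)|\le\sqrt{28}\,C_0\ell$. For $t=1$, we have $\phi_1=0$ and $|v_1|\le2\sqrt{14}$. Thus $|P(s(y))-x|=O(T\ell)$, and (1) completes the proof. ∎

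Since $\delta_\infty\ge\delta/m$, the examples below show that our bounds on $\delta_\infty$ are sharp up to logarithmic factors for $r\le m$.

## 5 Examples

Both examples have zero costs and $L=D=1$. In both, a player's decision does not affect the prices of the goods it produces, so Cournot and price-taking opportunity costs coincide. We may subtract one attainable output from each $q_i$ and shift the argument of $P$ accordingly. This changes no opportunity cost and ensures that $0\in q_i(Y_i)$.

### 5.1 Example: Jointly Lipschitz demand

Let $k=\min\{r,\lfloor m/2\rfloor\}$, so that $k\ge r/3$. There are two blocks of $k$ goods, and

$$P(s^1,s^2)=(-s^2,s^1).$$

This map is an isometry, so Assumption 1 holds.

Player $i\le k$ produces $\pm\frac12$ units of good $i$ in the first block. Each of the other $m-k$ players chooses an output in the cube $[-1/(2\sqrt k),1/(2\sqrt k)]^k$ in the second block. All diameters equal one, and all ranks are at most $r$.

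At every profile, the realized profits sum to $\langle P(s),s\rangle=0$. Each of the first $k$ players has a nonnegative optimal profit. Each of the others faces prices $\pm\frac12$ and has optimal profit $\sqrt k/4$. Therefore

$$\delta\ge\frac{(m-k)\sqrt k}4\ge\frac{m\sqrt r}{8\sqrt3}\ge\frac{m\sqrt r}{14}.$$

This proves the first lower bound in Theorem 1.

### 5.2 Example: Playerwise Lipschitz demand

We start from two ideas of Azrieli and Shmaya [3, Sections 4 and 5]: matching pennies between groups with truncated payoffs, and players who hold several coins. We add a use of the Euclidean metric. When $H$ players change their decisions, total output will move by order $\sqrt H$. A truncated price that depends on a group of $b$ players will move by at most a multiple of

$$\min\{1,H/\sqrt b\}\le b^{-1/4}\sqrt H.$$

We can therefore magnify the prices by order $b^{1/4}$.

Let $b$ be a power of two. Let $O$ be a normalized Hadamard matrix, that is, an orthogonal $b\times b$ matrix with entries $\pm b^{-1/2}$. Let $\psi(t)=\max\{-30,\min\{30,t\}\}$. The following lemma shows that two groups of size $b$ always incur opportunity costs of order $b$.

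**Lemma 2.** *There is $\theta\in[-1,1]^b$ such that, for all $u,v\in\{\pm1\}^b$, the vectors $\alpha=O(v-\theta)$ and $\alpha'=-O^{\mathsf T}u$ satisfy*

$$\sum_{l=1}^b\big(|\psi(\alpha_l)|-u_l\psi(\alpha_l)\big)+\sum_{l=1}^b\big(|\psi(\alpha_l')|-v_l\psi(\alpha_l')\big)\ge\frac b{12}.$$

*Proof.* For each $v$, the set $\{\theta:\|O(v-\theta)\|_1\le b/6\}$ has volume $(b/3)^b/b!<1$. These $2^b$ sets cannot cover $[-1,1]^b$. Choose $\theta$ in this cube outside all of them, so that $\|\alpha\|_1>b/6$ for every $v$.

Since $\langle u,\alpha\rangle+\langle v,\alpha'\rangle=\langle\theta,\alpha'\rangle$, the left side without truncation equals

$$\|\alpha\|_1+\|\alpha'\|_1-\langle\theta,\alpha'\rangle\ge b/6.$$

Truncation lowers a term with argument $t$ by at most $2\max\{0,|t|-30\}\le t^2/60$. As $\|\alpha\|^2\le4b$ and $\|\alpha'\|^2=b$, the total loss is at most $b/12$. ∎

**Players.** Let $k=\max\{1,\lfloor r/2\rfloor\}$, and let $b$ be the largest power of two with $2kb\le m$. Then $k\ge r/3$ and $kb>m/4$. Form two teams, each with $k$ groups of $b$ players. Any remaining player has a single decision and zero output.

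A team member chooses $\sigma\in\{\pm1\}^k$, one sign for each group of the opposing team. It is the only producer of $2k$ goods, and its output of these goods is

$$\Big(\frac\sigma{4\sqrt k},\ \Gamma(\sigma)\Big)\in\mathbb R^k\times\mathbb R^k.$$

Here the $2^k$ points $\Gamma(\sigma)$ lie in the ball of radius $1/4$ and are pairwise at least $1/8$ apart. Such points exist: balls of radius $1/8$ around a maximal separated set cover the larger ball, so by volume there are at least $2^k$ of them. The purpose of $\Gamma$ is to make every change of decision move the output by at least $1/8$.

Each output set has diameter at most one. If $r\ge2$, each rank is at most $2k\le r$. If $r=1$, each team member has two decisions and hence rank one.

**Prices.** Take a group $a$ of the first team and a group $a'$ of the second. Let $u\in\{\pm1\}^b$ list the signs that the members of $a$ choose for $a'$. Let $v$ list the signs that the members of $a'$ choose for $a$. Form $\alpha$ and $\alpha'$ as in Lemma 2, and put $\gamma=b^{1/4}/88$. Prices are assigned as follows.

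- Good $a'$ of member $l$ of group $a$ has price $\gamma\psi(\alpha_l)$.
- Good $a$ of member $l$ of group $a'$ has price $\gamma\psi(\alpha_l')$.
- The last $k$ goods of every team member have price zero.

Total output determines all decisions, so this defines $P$ on the finite set $s(Y)$.

**The Lipschitz condition.** Suppose two profiles differ in the decisions of $H$ players. Their total outputs satisfy $\|s-s'\|^2\ge H/64$.

Fix a team member, and let $H_a$ count the changed players in the opposing group $a$. The member's $a$-th price changes by at most $\gamma\min\{60,2H_a/\sqrt b\}$. The square of a minimum of two nonnegative numbers is at most their product. Hence the squared change in the member's price vector is at most

$$\sum_a\frac{120\gamma^2H_a}{\sqrt b}\le\frac{120}{88^2}H\le\frac H{64}\le\|s-s'\|^2.$$

Each member's price vector is therefore $1$-Lipschitz on $s(Y)$. By Kirszbraun's theorem, it extends to a $1$-Lipschitz map on all of $\mathbb R^d$. These extensions define an inverse demand satisfying Assumption 2 with $L=1$.

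**Disequilibrium.** A team member whose first $k$ prices are $x_1,\dots,x_k$ has opportunity cost

$$\frac1{4\sqrt k}\sum_{a=1}^k\big(|x_a|-\sigma_ax_a\big).$$

Sum over the players, and apply Lemma 2 to each of the $k^2$ pairs of opposing groups. At every profile,

$$\sum_i\epsilon_i(y)\ge\frac\gamma{4\sqrt k}\cdot k^2\cdot\frac b{12}=\frac{k^{1/4}(kb)^{5/4}}{4224}\ge\frac{(r/3)^{1/4}(m/4)^{5/4}}{4224}\ge2^{-15}m^{5/4}r^{1/4}.$$

This proves the second lower bound in Theorem 1.

## 6 Conclusions

We have determined the order of the worst-case minimum disequilibrium under two Lipschitz conditions on inverse demand, with the number of prices unrestricted. For players of bounded rank and $L=D=1$, a joint condition keeps the average opportunity cost bounded. Under a playerwise condition, the average can grow like $m^{1/4}$ and no faster.

Two questions remain open. We do not know whether the logarithmic factors in the bounds on $\delta_\infty$ are needed. Also, the example of Section 5.2 uses on the order of $mr$ prices and is not designed to have monotone demand. Fewer prices or monotonicity might permit a better bound under Assumption 2.

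## Appendix A: Proof of Proposition 1

The rounding step follows the pattern of iterated partial rounding in discrepancy theory [5, 13]. Here it must be carried out continuously over a family of starting points. The descent through solution sets of decreasing dimension is in the spirit of cubical Sperner lemmas [6].

By a *polyhedron* we mean a finite union of polytopes. We begin with a general position lemma.

**Lemma 3.** *Let $Z$ be a closed subset of a polyhedron of dimension at most $k$. Let $A(x)$ be a symmetric $N\times N$ matrix that depends continuously on $x\in Z$ and always has at least $k+1$ negative eigenvalues. Then there is a continuous $w:Z\to\mathbb R^N$ with $w(x)^{\mathsf T}A(x)w(x)<0$ for all $x\in Z$.*

*Proof.* By compactness, there is $\gamma>0$ such that every $A(x)$ has $k+1$ eigenvalues at most $-3\gamma$. Polynomial approximation of $A+\gamma\,\mathrm{Id}$ gives a symmetric Lipschitz family $\tilde A$ with $A\preceq\tilde A\preceq A+2\gamma\,\mathrm{Id}$.

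Obtain $B(x)$ from $\tilde A(x)$ by replacing its positive eigenvalues with zero. This operation is the projection onto the negative semidefinite cone, so $B$ is Lipschitz. Moreover, $B(x)$ has $k+1$ eigenvalues at most $-\gamma$.

Let $\xi$ be uniform in the unit ball of $\mathbb R^N$. For each $x$, the probability that $\|B(x)\xi\|\le t$ is $O(t^{k+1})$, uniformly in $x$. The set $Z$ has a $t$-net of $O(t^{-k})$ points. If $B(x)\xi=0$ for some $x\in Z$, then $\|B(x')\xi\|=O(t)$ at a point $x'$ of the net. By a union bound, this event has probability $O(t)$ for every small $t$, and hence probability zero.

Fix $\xi$ outside this event and set $w(x)=B(x)\xi$. This is a nonzero vector in the span of the negative eigenvectors of $\tilde A(x)$. Therefore $w^{\mathsf T}Aw\le w^{\mathsf T}\tilde Aw<0$. ∎

Regard the set $\Sigma$ of Section 4.1 as a subset of $\mathbb R^N$, where $N=\sum_i|Y_i'|$. Define

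$$Vp=\sum_i\sum_{z\in Y_i'}p_i(z)q_i(z),\qquad\Phi(p)=\sum_i\big(1-\|p_i\|^2\big).$$

The linear map $V$ gives the expected total output. On $\Sigma$, the function $\Phi$ takes values in $[0,m]$ and measures how fractional a point is. The next lemma reduces $\Phi$ to the order of the dimension of the parameter set.

**Lemma 4.** *Let $D=1$, let $Z$ be a polyhedron of dimension at most $k$, and let $p:Z\to\Sigma$ be continuous. There is a continuous $p':Z\to\Sigma$ such that, at every point of $Z$,*

$$\operatorname{supp}p'\subseteq\operatorname{supp}p,\qquad\Phi(p')\le2k+9,\qquad\|Vp'-Vp\|^2\le\Phi(p)+1.$$

*Proof.* Put $h=1/(2N)$, $M=m/h^2$ and $\kappa=1/(2M)$.

We first count the directions available at a point $\pi\in\Sigma$. Call a coordinate *free* if it exceeds $h$, and let $n_i\ge1$ be the number of free coordinates of player $i$. Let $U(\pi)$ consist of the vectors that are supported on free coordinates and sum to zero within each player's block. Its dimension is $j=\sum_i(n_i-1)$.

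A player with $n_i=1$ contributes at most $2|Y_i'|h$ to $\Phi(\pi)$. Any other player contributes at most $1\le n_i-1$. Thus $\Phi(\pi)\le j+1$.

Write $\mathbf 1_z$ for the coordinate vector of a decision $z$. In block $i$, the orthogonal projector onto $U(\pi)$ is

$$\frac1{n_i}\sum_{\{z,z'\}\text{ free}}(\mathbf 1_z-\mathbf 1_{z'})(\mathbf 1_z-\mathbf 1_{z'})^{\mathsf T}.$$

Since $\|q_i(z)-q_i(z')\|\le1$, the quadratic form $\|Vu\|^2$ has trace at most $j/2$ on $U(\pi)$. At most $j/2$ of its eigenvalues are therefore one or more. It follows that, whenever $\Phi(\pi)\ge2k+7$, the form $\|Vu\|^2-\|u\|^2$ is negative definite on a subspace of $U(\pi)$ of dimension $k+3$.

Next, we construct continuous maps $\pi^0=p,\pi^1,\dots,\pi^M$ from $Z$ to $\Sigma$. Given $\pi^l$, let $Z'=\{x\in Z:\Phi(\pi^l(x))\ge2k+7\}$. For $x\in Z'$, consider the quadratic form

$$\Psi_x(u)=\|Vu\|^2-\|u\|^2+\kappa^{-2}\langle\pi^l,u\rangle^2+\kappa^{-2}\langle V(\pi^l-\pi^0),Vu\rangle^2,$$

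where all maps are evaluated at $x$. The last two terms vanish on a subspace of codimension at most two. Hence $\Psi_x$ is negative definite on a subspace of $U(\pi^l)$ of dimension $k+1$.

For $z\in Y_i'$, let $\omega_z=\max\{0,\pi_i^l(z)-h\}$. The matrix

$$J(x)=\sum_i\sum_{\{z,z'\}\subseteq Y_i'}\omega_z\omega_{z'}(\mathbf 1_z-\mathbf 1_{z'})(\mathbf 1_z-\mathbf 1_{z'})^{\mathsf T}$$

is continuous in $x$ and has range $U(\pi^l)$. The form $w\mapsto\Psi_x(J(x)w)$ thus has at least $k+1$ negative eigenvalues. Apply Lemma 3 to it on $Z'$, and set $u=Jw/\|Jw\|$. This is a continuous unit vector in $U(\pi^l)$ with $\Psi_x(u)<0$, so

$$\|Vu\|\le1,\qquad|\langle\pi^l,u\rangle|\le\kappa,\qquad|\langle V(\pi^l-\pi^0),Vu\rangle|\le\kappa.$$

Define the step length

$$\chi=h\min\{1,\max\{0,\Phi(\pi^l)-2k-7\}\}.$$

Set $\pi^{l+1}=\pi^l+\chi u$ on $Z'$, and $\pi^{l+1}=\pi^l$ elsewhere. This map is continuous because $\chi$ vanishes wherever $\Phi(\pi^l)\le2k+7$. Only free coordinates move, each by at most $h$. Hence $\pi^{l+1}\in\Sigma$, and the support does not grow.

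Finally, let $R^l=\|V(\pi^l-\pi^0)\|^2$. Expanding the squares and using $2\chi\le1$ gives

$$\Phi(\pi^{l+1})\le\Phi(\pi^l)-\chi^2+\kappa,\qquad R^{l+1}\le R^l+\chi^2+\kappa.$$

Adding these inequalities over all steps gives $R^M\le\Phi(p)+1$.

Fix $x\in Z$. If $\Phi(\pi^l)\le2k+8$ for some $l$, then $\Phi(\pi^M)\le2k+8+M\kappa\le2k+9$. Otherwise $\chi=h$ at every step, which forces $\Phi(\pi^M)\le m-Mh^2+M\kappa=\frac12$, a contradiction. So $p'=\pi^M$ has the required properties. ∎

We can now combine the rounding with a fixed-point argument.

*Proof of Proposition 1.* Let $X$ be a cube containing the ball about the origin of radius

$$\max_{s\in\operatorname{conv}s(Y)}\|P(s)\|+\sum_{t=1}^T\ \max_{\|v\|^2\le m+1}\|\phi_t(v)\|+1.$$

Fix $\eta\in(0,1]$, and take $\Sigma$ and $\bar p:X\to\Sigma$ from Section 4.1.

For $t=T,T-1,\dots,0$, we construct a continuous map $f_t:X\to\mathbb R^d$ such that

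$$Z_t=\{x\in X:x-f_t(x)\in F_t\}\tag{5}$$

is a polyhedron of dimension at most $k_t$. We also construct a continuous $p^t:Z_t\to\Sigma$ with $\operatorname{supp}p^t\subseteq\operatorname{supp}\bar p$ and $\Phi(p^t)\le2k_t+9$.

To begin, let $Z_T=X$. Obtain $p^T$ by applying Lemma 4 to $\bar p$ with $k=d$, and set $f_T(x)=P(Vp^T(x))$. Given stage $t\ge1$, we construct stage $t-1$ in three steps.

*Step 1: reduce the dimension.* Let $W=F_t\cap F_{t-1}^\perp$, with orthogonal projector $\Pi_W$. Choose a continuous piecewise affine map $\lambda:X\to W$ such that

$$\zeta_t(x)=\Pi_W(x-f_t(x))-\lambda(x)$$

has norm less than $\eta/T$ on $X$. Write $Z_t$ as a finite union of polytopes on which $\lambda$ is affine.

On each polytope, there are two cases. If $\lambda$ maps its affine hull onto $W$, every fiber has dimension at most $k_t-\dim W=k_{t-1}$. Otherwise, the image of the polytope has measure zero in $W$. By adding a small constant to $\lambda$, we may assume that none of these measure-zero images contains the origin. Then

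$$Z_{t-1}=Z_t\cap\lambda^{-1}(0)$$

is a polyhedron of dimension at most $k_{t-1}$.

*Step 2: round.* If $t\ge2$, apply Lemma 4 to the restriction of $p^t$ to $Z_{t-1}$, and call the result $p^{t-1}$.

If $t=1$, the set $Z_0$ is finite. At each of its points, drawing the decisions independently from $p^1$ gives

$$\mathbb E\|s(y)-Vp^1\|^2=\frac12\sum_i\sum_{z,z'}p_i^1(z)p_i^1(z')\|q_i(z)-q_i(z')\|^2\le\Phi(p^1).$$

Choose an outcome $y$ that meets this bound, and let $p^0$ be the corresponding vertex of $\Sigma$.

In either case, define $v_t=P(Vp^{t-1})-P(Vp^t)$ on $Z_{t-1}$. By Assumption 1,

$$\|v_t\|^2\le\Phi(p^t)+1\le\min\{2k_t+10,\ m+1\}.$$

Extend $v_t$ continuously to $X$ with the same final bound, using Tietze's theorem followed by projection onto a ball.

*Step 3: update the map.* Set

$$f_{t-1}=f_t+\zeta_t+\phi_t(v_t).$$

We check (5) for $t-1$. Since $\zeta_t$ takes values in $W$ and $\phi_t$ in $F_{t-1}$, we have $x-f_{t-1}(x)\in F_t$ exactly when $x\in Z_t$. Moreover, $\Pi_W(x-f_{t-1}(x))=\lambda(x)$. Thus $x-f_{t-1}(x)\in F_{t-1}$ exactly when $x\in Z_{t-1}$. This completes the construction.

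The final map is

$$f_0=P(Vp^T)+\sum_{t=1}^T\big(\zeta_t+\phi_t(v_t)\big).$$

By the choice of $X$, it maps $X$ into itself. Brouwer's theorem gives a fixed point $x$. By (5), this point lies in $Z_0$, and hence in every $Z_t$.

Let $y$ be the profile corresponding to $p^0(x)$. Each $y_i$ lies in the support of $\bar p_i(x)$, so it is $\eta$-optimal at $x$. The vectors $v_t(x)$ telescope to give $P(s(y))=P(Vp^T(x))+\sum_tv_t(x)$. Subtracting $x=f_0(x)$, we obtain

$$\Big\|P(s(y))-x-\sum_{t=1}^T\big(v_t(x)-\phi_t(v_t(x))\big)\Big\|\le\eta.$$

The points $x$, $y$ and $v_t(x)$ lie in compact sets that do not depend on $\eta$. Let $\eta\to0$ along a sequence on which they all converge. By continuity of $P$, $q_i$, $\phi_t$, $g_i$ and $g_i^*$, the limits satisfy the proposition. ∎

## References

[1] R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *Proceedings of STOC*, 2021.

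[2] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* 1, 1976.

[3] Y. Azrieli and E. Shmaya. Lipschitz games. *Mathematics of Operations Research* 38, 2013. Numbering follows arXiv:1107.1520.

[4] W. Banaszczyk. A Beck–Fiala-type theorem for Euclidean norms. *European Journal of Combinatorics* 11, 1990.

[5] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

[6] K. Fan. Combinatorial properties of certain simplicial and cubical vertex maps. *Archiv der Mathematik* 11, 1960.

[7] M. Florian and M. Los. A new look at static spatial price equilibrium models. *Regional Science and Urban Economics* 12, 1982.

[8] J. D. Fuller and E. Çelebi. Alternative models for markets with nonconvexities. *European Journal of Operational Research* 261, 2017.

[9] C. Guo, L. Henderson, R. Cory-Wright and B. Yang. Pricing discrete and nonlinear markets with semidefinite relaxations. arXiv:2602.15722, 2026.

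[10] S. Harwood, F. Trespalacios, D. Papageorgiou and K. Furman. Equilibrium modeling and solution approaches inspired by nonconvex bilevel programming. *Computational Optimization and Applications*, doi:10.1007/s10589-023-00524-w. Numbering follows arXiv:2107.01286.

[11] E. Kalai. Large robust games. *Econometrica* 72, 2004.

[12] K. Liu, N. Oudjane and C. Wan. Approximate Nash equilibria in large nonconvex aggregative games. *Mathematics of Operations Research* 48, 2023. Numbering follows arXiv:2011.12604.

[13] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44, 2015.

[14] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability* 24, 1996.

[15] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior* 14, 1996.

[16] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society* 97, 1986.

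[17] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 1969.
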